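# Higher Rates for Quantum Action-Dependent Channels with Non-Causal Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider message transmission over a finite-dimensional memoryless quantum action-dependent channel with non-causal channel side information (CSI). Korenberg and Pereg gave a single-letter achievable rate for this model and showed that its regularization is the capacity. We prove a new single-letter achievable rate, in the same model and with no added resources. It is never smaller than theirs, and the difference can be almost the whole capacity. For every $k_0$ and $\varepsilon>0$, there is a measurement channel with binary output on which the new rate equals the capacity of one bit, while their formula gives at most $\varepsilon$ bits per use on blocks of up to $k_0$ letters. The new rate also determines the capacity of a qubit memory with unital writing noise and frozen cells, provided that the reader knows the frozen positions, or the freezing probability is at most one half, or the noise is completely depolarizing. Finally, we give a single-letter upper bound for every channel in the model. It equals the capacity when the sender shares unlimited entanglement with the receiver and keeps a quantum memory between her two encoding stages. The two bounds differ in general, and we do not bound the dimensions of their auxiliary systems.

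## I. Introduction

Gel'fand and Pinsker [2] found the capacity of a channel whose random parameters are known in advance to the sender. Weissman [3] let the sender influence these parameters by an action taken before she observes them. In both classical problems, random binning is optimal and the capacity has a single-letter formula.

Korenberg and Pereg [1] introduced a quantum version of Weissman's model. Alice prepares a pure action state on $G$. An isometry splits $G$ into an environment $S$, which enters the channel, and a system $S_0$, which returns to her. She then turns $S_0$ into a transmission $A$, and Bob receives the output $B$ of a channel acting on $SA$. The main theorem of [1] states that

$$\max\,[I(UV;B)-I(V;S|U)]$$

is achievable and that its regularization is the capacity. Here $U$ labels a pure action and $V$ is a classical binning variable. That paper asks which classes of channels have a single-letter capacity, naming entanglement-breaking channels as a candidate, and what entanglement assistance can contribute.

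We improve this theorem by exploiting two effects.

1. **Mixed actions.** An action that is entangled across channel uses can imitate a mixed action whose purification Alice holds. This is possible whenever $S_0$ has more entropy than $S$, given the action label.
2. **Quantum binning.** The binning variable can have a quantum part, even though Alice and Bob share no entanglement.

Theorem 2 combines these effects in one achievable rate and adds a single-letter upper bound. Theorem 3 identifies the upper bound as the entanglement-assisted capacity, when Alice may keep a quantum memory between her two stages.

Each effect gives a strict improvement on its own. Quantum binning attains the capacity of a family of qubit memories (Theorem 4). For one member it doubles the rate of [1], and no finite number of letters of that formula reaches the capacity. Mixed actions give a gap arbitrarily close to one bit on measurement channels with a one-bit output (Theorem 5). In particular, the single-letter formula of [1] is not the capacity of entanglement-breaking channels in general.

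Sections II and III give the notation and the coding definitions, and Section IV reviews earlier work. Section V states the general results, and Section VI the two examples. Section VII constructs the code, and Sections VIII and IX prove Theorems 2 and 3. Section X concludes. The appendices prove two lemmas and the results on the examples.

## II. Notation and Basic Definitions

### A. Quantum States and Channels

All systems are finite-dimensional and all alphabets are finite. The dimension of $A$ is $|A|$, and $\pi_A$ is its maximally mixed state. A system is *trivial* if it has dimension one. Subscripts indicate marginals, and identity maps are omitted. For a family of states $\rho^u$, we write $\rho^{u^n}=\bigotimes_i\rho^{u_i}$.

An action-dependent channel $\mathcal N\circ T$ consists of an isometry $T_{G\to SS_0}$ and a channel $\mathcal N_{SA\to B}$, both used memorylessly. The map from the action to the environment is

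$$\mathcal T(\sigma_G)=\operatorname{Tr}_{S_0}[T\sigma_GT^\dagger].$$

### B. Information Measures

Logarithms are binary. We write $H$ for von Neumann entropy, $I$ for mutual information, $h_2$ for binary entropy, and $[x]_+=\max\{x,0\}$. Standard entropy inequalities are used as in [19]. In particular, for states $\beta,\beta'$ in dimension $d$ and a projector $P$ of rank at most $m$, with $m\ge1$,

$$|H(\beta)-H(\beta')|\le 1+\|\beta-\beta'\|_1\log d, \tag{1}$$

$$H(\beta)\le 1+\log m+\operatorname{Tr}[(\mathbb 1-P)\beta]\log d, \tag{2}$$

$$\|\beta-P\beta P\|_1\le 2\sqrt{\operatorname{Tr}[(\mathbb 1-P)\beta]}. \tag{3}$$

These follow from the Fannes–Audenaert inequality, pinching by $\{P,\mathbb 1-P\}$, and the gentle measurement lemma, respectively.

## III. Action-Dependent Coding

Throughout, CSI is non-causal. The first definition is the model of [1].

**Definition 1 (Unassisted code).** A *strategy* of length $n$ is a pure state on $G^n$ together with a channel $\mathcal E_{S_0^n\to A^n}$. Bob's state is obtained by applying $T^{\otimes n}$, then $\mathcal E$, then $\mathcal N^{\otimes n}$. A code assigns a strategy to each message and specifies a decoding POVM on $B^n$.

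In this model Alice keeps no reference system when she prepares the action.

**Definition 2 (Entanglement-assisted code).** Alice and Bob share a state on $\tilde A\tilde B$, of any finite dimension, that is independent of the message. A strategy consists of channels $\tilde A\to G^n\tilde Q$ and $\tilde QS_0^n\to A^n$, where $\tilde Q$ is a memory kept by Alice. A code assigns a strategy to each message and specifies a POVM on $B^n\tilde B$.

A rate $R$ is *achievable* if, for all $\varepsilon,\delta>0$ and all large $n$, some code has at least $2^{n(R-\delta)}$ equiprobable messages and average error at most $\varepsilon$. The suprema of achievable rates are denoted by $C_{\text{n-c}}$ and $C^{\rm EA}_{\text{n-c}}$, respectively. Every unassisted code is an assisted code, so $C_{\text{n-c}}\le C^{\rm EA}_{\text{n-c}}$.

## IV. Related Work

### A. Without Action Dependence

When $G$ is trivial, the environment has a fixed state. The rate $I(V;B)-I(V;S)$ with classical $V$, and its regularization, appear in Boche, Cai and Nötzel [6] for classical inputs and in Anshu, Hayashi and Warsi [7] for quantum inputs. Dupuis [4] showed that the same expression with a quantum auxiliary system is the entanglement-assisted capacity. Unassisted transmission of qubits with CSI is treated in [4], [5], [8].

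A further special case is communication assisted by a prescribed shared state, where part of $S$ is handed to Bob. For pure states, this is Shor's problem of limited entanglement [9]. Wang and Hayashi [11] introduced encoding by permutations in this setting, and Wang [12] recently proved that their single-letter rate is achievable for all mixed shared states.

### B. With Action Dependence

Define

$$\mathsf R_{\rm KP}(\mathcal N\circ T)=\sup\,[I(UV;B)-I(V;S|U)].$$

The supremum is over distributions $p_{UV}$, pure states $\sigma_G^u$, and states $\rho_{SA}^{u,v}$ such that

$$\sum_v p(v|u)\rho_S^{u,v}=\mathcal T(\sigma_G^u). \tag{4}$$

Let $\mathsf R_{\rm KP}^{(k)}=\frac1k\mathsf R_{\rm KP}(\mathcal N^{\otimes k}\circ T^{\otimes k})$.

**Theorem 1 (Korenberg and Pereg [1, Theorem 2]).** For every action-dependent channel, $C_{\text{n-c}}\ge\mathsf R_{\rm KP}$ and $C_{\text{n-c}}=\lim_{k\to\infty}\mathsf R_{\rm KP}^{(k)}$.

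*Remark 1.* The constraint displayed in [1] omits the average over $v$, while the proof and example there use (4). Constraint (4) is the weaker one, so our upper bounds on $\mathsf R^{(k)}_{\rm KP}$ hold under either reading.

When $S_0$ is trivial, the model is close to that of the conferencing encoders studied by Karumanchi, Mancini, Winter and Yang [14].

## V. Main Results

We add a quantum system $K$ to the action label and a quantum system $W$ to the binning variable.

**Definition 3 (Ensemble).** An *ensemble* $\omega$ consists of a distribution $p_{UV}$, finite-dimensional systems $K$ and $W$, and states $\sigma_{KG}^u$ and $\rho_{KWSA}^{u,v}$ such that

$$\sum_v p(v|u)\rho_{KS}^{u,v}=\mathcal T(\sigma_{KG}^u)=:\sigma_{KS}^u. \tag{5}$$

Entropies involving $S_0$ refer to the states $T\sigma_{KG}^uT^\dagger$. Those involving $B$ refer to $\mathcal N(\rho_{KWSA}^{u,v})$. Put

$$J(\omega)=I(UVKW;B)-I(VW;S|UK),$$

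$$e(\omega)=H(K|U)+[H(W|SKUV)]_+.$$

The ensemble is *admissible* if at least one of the following holds:

- **(A1)** every $\sigma_{KG}^u$ is pure;
- **(A2)** $H(SK|U)<H(S_0|U)$.

Define

$$\mathsf R_{\rm in}=\sup_{\omega\ \text{admissible}}[J(\omega)-e(\omega)],\qquad \mathsf R_{\rm out}=\sup_\omega J(\omega).$$

**Theorem 2 (Unassisted communication).** Let $\mathcal N\circ T$ be an action-dependent channel with non-causal CSI.

(a) The capacity satisfies

$$\mathsf R_{\rm KP}\le\mathsf R_{\rm in}\le C_{\text{n-c}}\le\mathsf R_{\rm out}.$$

(b) $C_{\text{n-c}}=\lim_{k\to\infty}\frac1k\mathsf R_{\rm in}(\mathcal N^{\otimes k}\circ T^{\otimes k})$.

(c) Suppose that $\mathcal N\circ T$ is a tensor product of action-dependent channels $\mathcal N_j\circ T_j$ with outputs $B_j$, for $j=1,\dots,k$. Then every admissible ensemble for the product satisfies

$$C_{\text{n-c}}\ge J(\omega)-e(\omega)+\sum_{j=1}^kH(B_j)-H(B_1\cdots B_k).$$

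The proof is in Section VIII.

**Theorem 3 (Entanglement assistance).** For every action-dependent channel with non-causal CSI, and codes as in Definition 2,

$$C^{\rm EA}_{\text{n-c}}=\mathsf R_{\rm out}.$$

The proof is in Section IX. For trivial $G$ we have $I(UK;S)=0$, and Theorem 3 reduces to Dupuis' theorem [4].

*Remark 2.* For trivial $K$, the rate $J-e$ equals

$$I(UV;B)-I(V;S|U)+\min\{-H(W|BUV),\ I(W;B|UV)-I(W;S|UV)\}.$$

The first two terms are those of Theorem 1. The last term is the contribution of quantum binning, and (A2) enlarges the set of actions. The codes themselves still use pure actions, as Definition 1 requires.

*Remark 3.* Part (c) extends the permutation idea of [11], [12] to our ensembles. To recover the achievable rate of [12], let the first factor distribute a shared state, with Bob's share as $B_1$, and let the second factor be an ordinary channel. Let $U$ select Alice's local operation, with $V,K,W$ trivial. Then (c) gives $I(U;B_1B_2)+I(B_1;B_2)=I(UB_1;B_2)$, since $I(U;B_1)=0$.

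We will use another form of the rate. Set

$$c=H(W|SKUV),\qquad r_0=I(V;SK|U)+[-c]_+.$$

Expanding the two mutual informations in $J$ gives

$$J=H(B)-H(BKW|UV)+H(K|U)+c-I(V;SK|U).$$

Therefore

$$J-e=H(B)-H(BKW|UV)-r_0. \tag{6}$$

*Remark 4.* The rate $\mathsf R_{\rm in}$ is not the capacity of every channel. Let $G,S,S_0$ be trivial. Purify each $\rho^{u,v}_{BKW}$ by a system $R$, and measure $KW$ in a basis, with outcome $Z$. The conditional states on $BR$ are pure, so

$$H(B|UVZ)=H(R|UVZ)\le H(R|UV)=H(BKW|UV).$$

By (6), $\mathsf R_{\rm in}$ is then at most the Holevo information of $\mathcal N$, which can be smaller than the capacity [17].

## VI. Frozen Memory Cells and a Binary Measurement

Derivations for this section are in Appendix C.

### A. Memory with Frozen Cells

Alice writes a qubit into a cell through a unital qubit channel $\mathcal M$, and receives the environment of that channel as CSI. She then tries to rewrite the cell. With probability $p$ the cell is frozen and keeps its first content. She learns which cells are frozen after the first write. This is a quantum, action-dependent relative of the defective memory of Kuznetsov and Tsybakov [18].

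Formally, let $T'_{G\to S'S_0'}$ be a Stinespring isometry of $\mathcal M_{G\to S'}$. Set $S=FS'$, $S_0=F_0S_0'$, and

$$T=\big(\sqrt{1-p}\,|00\rangle+\sqrt p\,|11\rangle\big)_{FF_0}\otimes T'.$$

The system $A$ is a qubit. The channel measures $F$ and produces a qubit $B'$, which is $S'$ if $F=1$ and $A$ if $F=0$. An *uninformed* reader receives $B=B'$. An *informed* reader receives $B=FB'$.

Let $h$ be the minimum output entropy of $\mathcal M$, and define

$$g(x)=\min\{1,\ 2-(1+h)x\}.$$

The depolarizing action of [1], with Pauli error probability $q\le\frac34$, has $h=h_2(2q/3)$.

**Theorem 4 (Memory capacity).**

(a) For the informed reader, $C_{\text{n-c}}=\mathsf R_{\rm in}=g(p)$. The same holds for the uninformed reader if $p\le\frac12$ or $h=1$.

(b) For either reader, $\mathsf R_{\rm KP}=1-ph$ and

$$\mathsf R_{\rm KP}^{(k)}\le\mathbb E\,g(\nu/k),\qquad \nu\sim\text{Binomial}(k,p). \tag{7}$$

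If $h>0$ and $0<p<1$, the right side is strictly smaller than $g(p)$ for every $k$.

Thus, for $p\le\frac12$, frozen cells cause no loss at all, even when the reader cannot locate them. For $p=\frac12$ and $h=1$, the capacity is $1$ while $\mathsf R_{\rm KP}=\frac12$. The proof uses pure actions and a single qubit $W$.

### B. A Measurement Channel with Binary Output

The second example isolates the effect of (A2). Fix integers $d,D\ge2$ and $\eta\in(0,1)$. Let $G=G_1G_2$ and $S=S_1S_2$, with

$$|G_1|=|S_1|=|A|=d,\qquad |G_2|=D,\qquad |S_2|=D+1.$$

The isometry $T$ maps $G_1$ identically to $S_1$. On $G_2$ it acts as

$$|j\rangle\mapsto\sqrt\eta\,|{\perp}\rangle_{S_2}|j,0\rangle_{S_0}+\sqrt{1-\eta}\,|j\rangle_{S_2}|j,1\rangle_{S_0},$$

where $|{\perp}\rangle$ is orthogonal to every $|j\rangle$. The channel discards $S_2$ and measures $S_1A$ with $\{\mathbb 1-\Phi,\Phi\}$, where $\Phi$ projects onto a maximally entangled state. Bob receives the outcome, $0$ or $1$ respectively.

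**Theorem 5 (Nearly maximal gap).** If $\eta\log D>\log d$, then $\mathsf R_{\rm in}=C_{\text{n-c}}=1$. If $\frac1d+k\eta\le\frac12$, then

$$\mathsf R_{\rm KP}^{(k)}\le h_2\!\left(\tfrac1d+k\eta\right).$$

Hence, for every $k_0$ and $\varepsilon>0$, the parameters can be chosen so that $\mathsf R_{\rm in}=C_{\text{n-c}}=1$ and $\mathsf R_{\rm KP}^{(k)}\le\varepsilon$ for all $k\le k_0$.

## VII. Code Construction

We start from independent copies of an ensemble and compress its auxiliary quantum systems by random linear maps. Without assistance, they are compressed to dimension one and disappear. With assistance, the compressed systems become Bob's share of the entanglement.

The underlying decoupling principle is that of state merging [13] and of Dupuis' codes [4], [5]. Matrices with independent entries were used for quantum coding in [20]. Pairing a classical auxiliary with a quantum one is familiar from trade-off coding [9], [10]. As in [1], [7], the transmission encoder comes from Uhlmann's theorem.

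### A. Two Lemmas

A *phase matrix* $\Lambda:W\to W'$ has independent entries, each uniform on $\{\pm1,\pm i\}/\sqrt{|W'|}$. For every operator $X_{WZ}$,

$$\mathbb E\,\Lambda X\Lambda^\dagger=\pi_{W'}\otimes X_Z. \tag{8}$$

Applying (8) to the positive and negative parts of a Hermitian $X$ gives

$$\mathbb E\|\Lambda X\Lambda^\dagger\|_1\le\|X\|_1. \tag{9}$$

For sequences of random Hermitian operators, write $X\approx Y$ if $\mathbb E\|X-Y\|_1\to0$ as $n\to\infty$. This relation is transitive and is preserved by channels. By (9), it is also preserved under conjugation by a phase matrix independent of $(X,Y)$.

**Lemma 6 (Covering).** Let $\rho_{UVWZ}$ be a state with $U,V$ classical. Fix $r,t\ge0$, and let $L=\lceil2^{nr}\rceil$ and $|W'|=\lceil2^{nt}\rceil$. Draw $u^n\sim p_U^{\otimes n}$. Given $u^n$, draw $v_1^n,\dots,v_L^n$ independently from $\prod_i p(\cdot|u_i)$. Let $\Lambda_1,\dots,\Lambda_L:W^n\to W'$ be phase matrices, independent of each other and of the sequences. Suppose that

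1. $r-t>I(V;Z|U)-H(W|ZUV)$, and
2. either $r>I(V;Z|U)$ or $V$ is constant.

Then

$$\frac1L\sum_{\ell=1}^L\Lambda_\ell\,\rho_{WZ}^{u^n,v_\ell^n}\Lambda_\ell^\dagger\approx\pi_{W'}\otimes\rho_Z^{u^n}.$$

**Lemma 7 (Uhlmann's theorem for an unnormalized target).** Let $\phi_{XY}$ be a pure state, let $\tau_{XZ}\ge0$, and put $s=\|\phi_X-\tau_X\|_1$. There is a channel $\mathcal E_{Y\to Z}$ with

$$\|\mathcal E(\phi_{XY})-\tau_{XZ}\|_1\le s+2\sqrt{2s}.$$

The proofs are in Appendices A and B. The last bound is concave in $s$. So for random $\phi$ and $\tau$, the relation $\phi_X\approx\tau_X$ gives channels with $\mathcal E(\phi)\approx\tau$.

### B. Codebook

Fix an ensemble $\omega$ and $\delta>0$, and discard letters of probability zero. If $H(K|U)=0$, then $K$ is in a pure state given $U$. By (5) it factors out of all the states, and deleting it changes neither $J$, nor $e$, nor admissibility. We therefore assume that $H(K|U)>0$ or that $K$ is trivial.

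Let

$$L=\lceil2^{n(r_0+\delta)}\rceil,\qquad |K'|=\lceil2^{ne_K}\rceil,\qquad |W'|=\lceil2^{ne_W}\rceil.$$

We treat two cases together.

- **Unassisted case.** The ensemble is admissible and $e_K=e_W=0$. Thus $K'$ and $W'$ are trivial.
- **Assisted case.** The ensemble is arbitrary, $e_K=[H(K|U)-\delta]_+$, and $e_W=[c]_+$. Bob holds $K'$ and $W'$, each maximally entangled with a system of Alice.

Draw $u^n$, $v_\ell^n$ and $\Lambda_\ell$ as in Lemma 6, and an independent phase matrix $\Gamma:K^n\to K'$. Define the positive semidefinite operators

$$\mu_{K'S^n}=\Gamma\sigma_{KS}^{u^n}\Gamma^\dagger,\qquad \tau_{K'W'S^nA^n}=\frac1L\sum_{\ell=1}^L(\Gamma\otimes\Lambda_\ell)\,\rho_{KWSA}^{u^n,v_\ell^n}\,(\Gamma\otimes\Lambda_\ell)^\dagger.$$

Alice will prepare an approximation of $\tau$. We first record two of its properties:

$$\mu_{K'}\approx\pi_{K'}, \tag{10}$$

$$\tau_{K'W'S^n}\approx\pi_{W'}\otimes\mu_{K'S^n}. \tag{11}$$

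Relation (10) is exact if $K$ is trivial. Otherwise $e_K<H(K|U)$, and we apply Lemma 6 with $K$ in place of $W$, trivial $V$ and $Z$, $r=0$ and $t=e_K$.

For (11), apply Lemma 6 with $Z=KS$, $r=r_0+\delta$ and $t=e_W$. Its hypotheses hold because $r_0\ge I(V;SK|U)$ and

$$r_0-e_W\ge r_0-[c]_+=I(V;SK|U)-c.$$

Then use (5) and conjugate by $\Gamma$.

### C. Encoder

*1) Action encoding.* We first define an operator $\alpha_{K'G^n}\ge0$ such that

$$\mathcal T^{\otimes n}(\alpha)\approx\mu. \tag{12}$$

In the assisted case, and in the unassisted case under (A1), take $\alpha=\Gamma\sigma_{KG}^{u^n}\Gamma^\dagger$. Then (12) is an equality.

In the remaining unassisted case, (A2) holds. Choose purifications $\psi^u_{QKG}$ of $\sigma^u_{KG}$. Draw one more independent phase matrix $\gamma$, from $Q^n$ to a trivial system, and put

$$\alpha=(\gamma\otimes\Gamma)\,\psi_{QKG}^{u^n}\,(\gamma\otimes\Gamma)^\dagger.$$

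After $T$ acts on $\psi^u$, the state of $QKSS_0$ is pure. Hence

$$H(Q|KSU)=H(S_0|U)-H(SK|U)>0.$$

Apply Lemma 6 with $Q$ in place of $W$, $Z=KS$, constant $V$, and $r=t=0$. It gives $\gamma\,\mathcal T^{\otimes n}(\psi^{u^n})\gamma^\dagger\approx\sigma_{KS}^{u^n}$. Conjugating by $\Gamma$ proves (12).

In all cases, (10) and (12) imply $\alpha_{K'}\approx\pi_{K'}$. We now obtain a physical action state $\hat\alpha\approx\alpha$.

- In the unassisted case, $\alpha$ has rank at most one and $\operatorname{Tr}\alpha\approx1$. Alice prepares the pure state $\hat\alpha=\alpha/\operatorname{Tr}\alpha$, or any pure state if $\alpha=0$. Then $\|\hat\alpha-\alpha\|_1=|1-\operatorname{Tr}\alpha|$.
- In the assisted case, Alice applies the channel of Lemma 7, with target $\alpha$, to her purification of $K'$. She keeps the Stinespring environment of this channel in her memory, together with her purification of $W'$.

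*2) Transmission encoding.* After $T^{\otimes n}$ acts, Alice holds a purification of $K'W'S^n$. In the unassisted case it is just $S_0^n$. By (11) and (12), the state of $K'W'S^n$ satisfies

$$\pi_{W'}\otimes\mathcal T^{\otimes n}(\hat\alpha)\approx\tau_{K'W'S^n}.$$

Lemma 7 provides a channel from Alice's systems to $A^n$ that produces a state $\hat\tau\approx\tau$. Bob's state on $K'W'B^n$ is therefore

$$\beta=\mathcal N^{\otimes n}(\hat\tau)\approx\mathcal N^{\otimes n}(\tau). \tag{13}$$

### D. Decoding

Let $\theta$ collect all the random choices. It takes finitely many values, and each value specifies a strategy with output $\beta^\theta$.

The Holevo–Schumacher–Westmoreland theorem [15] states that a classical-quantum channel $\theta\mapsto\beta^\theta$ supports every rate below $H(\mathbb E\beta)-\mathbb EH(\beta)$. A tensor product of strategies is a strategy. In particular, a product of pure actions is pure. Using an outer code for this classical-quantum channel, and padding with fewer than $n$ unused letters, we achieve the rate

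$$\frac1n\big[H(\mathbb E\beta)-\mathbb EH(\beta)\big]. \tag{14}$$

### E. Entropy Bound

**Proposition 8.** In both cases,

$$\big\|\mathbb E\beta-\pi_{K'}\otimes\pi_{W'}\otimes\rho_B^{\otimes n}\big\|_1\to0, \tag{15}$$

$$\mathbb EH(\beta)\le n\,[H(BKW|UV)+r_0+2\delta]+o(n). \tag{16}$$

*Proof.* By (8), $\mathbb E\tau=\pi_{K'}\otimes\pi_{W'}\otimes\rho_{SA}^{\otimes n}$. Together with (13), this proves (15).

For (16), remove from each $\rho_{KWB}^{u^n,v_\ell^n}$ all eigenvalues below $2^{-n(H(BKW|UV)+\delta)}$. The remaining operator has rank at most $2^{n(H(BKW|UV)+\delta)}$. The expected trace removed tends to zero by the weak law of large numbers.

Substitute these truncated operators into the sum that defines $\mathcal N^{\otimes n}(\tau)$, and call the result $\beta'$. By (9) and (13), $\beta'\approx\beta$. Conjugation cannot increase rank, so

$$\operatorname{rank}\beta'\le L\,2^{n(H(BKW|UV)+\delta)}.$$

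If $P$ projects onto the support of $\beta'$, then $\operatorname{Tr}[(\mathbb 1-P)\beta]\le\|\beta-\beta'\|_1$. The logarithm of the dimension of $K'W'B^n$ is $O(n)$. Taking expectations in (2) gives (16). ∎

By (1) and (15), $H(\mathbb E\beta)\ge n[e_K+e_W+H(B)]-o(n)$. Insert this and (16) into (14), use (6), and let $n\to\infty$. The capacity in the case under consideration is at least

$$J(\omega)-e(\omega)+e_K+e_W-2\delta. \tag{17}$$

## VIII. Proof of Theorem 2

### A. Achievability Proof

In the unassisted case $e_K=e_W=0$. Letting $\delta\to0$ in (17) gives $C_{\text{n-c}}\ge\mathsf R_{\rm in}$. Ensembles with trivial $K,W$ and pure actions are admissible, have $e=0$, and give exactly the optimization defining $\mathsf R_{\rm KP}$. Hence $\mathsf R_{\rm in}\ge\mathsf R_{\rm KP}$.

For part (c), add to $\theta$ an independent uniform permutation of the $n$ uses of each factor $j$. Relabel $G_j^n$, $S_{0,j}^n$ and $A_j^n$ in the strategy accordingly. The result is again an unassisted strategy. Its output is $\beta$ with each $B_j^n$ permuted, so (16) is unchanged.

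By (15), the new average output is at vanishing trace distance from $\bar\rho$, the average of $\rho_B^{\otimes n}$ over these permutations. It therefore suffices to show that

$$H(\bar\rho)\ge n\sum_jH(B_j)-O(\log n). \tag{18}$$

We use the observation from [12] that permutation averaging leaves only logarithmic mutual information. By Schur–Weyl duality [22], the space of $B_j^n$ decomposes as $\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$. Permutations act only on the $\mathcal V_\lambda$, by inequivalent irreducible representations, and $\sum_\lambda\dim\mathcal U_\lambda\le(n+1)^{|B_j|^2}$.

By Schur's lemma, a state on $B_j^nY$ that is invariant under permutations of $B_j^n$ has the form $\bigoplus_\lambda X_{\mathcal U_\lambda Y}\otimes\pi_{\mathcal V_\lambda}$. It is thus obtained by applying a channel to the system $\bigoplus_\lambda\mathcal U_\lambda$. Data processing gives

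$$I(B_j^n;Y)\le2|B_j|^2\log(n+1).$$

Apply this to $\bar\rho$ with $Y=B_1^n\cdots B_{j-1}^n$ and sum over $j$. The marginal of $\bar\rho$ on $B_j^n$ is $\rho_{B_j}^{\otimes n}$, so (18) follows. This proves (c).

### B. Converse Proof

The inequality $C_{\text{n-c}}\le\mathsf R_{\rm out}$ follows from the converse in Section IX-B, which applies to all assisted codes. This completes (a).

For (b), apply (a) to the $k$-fold channel, whose capacity is $kC_{\text{n-c}}$. We obtain

$$\mathsf R_{\rm KP}^{(k)}\le\tfrac1k\mathsf R_{\rm in}(\mathcal N^{\otimes k}\circ T^{\otimes k})\le C_{\text{n-c}}.$$

The left side converges to $C_{\text{n-c}}$ by Theorem 1. ∎

## IX. Proof of Theorem 3

### A. Achievability Proof

In the assisted case, $e_K+e_W\ge e(\omega)-\delta$. By (17), $C^{\rm EA}_{\text{n-c}}\ge J(\omega)-3\delta$ for every ensemble and every $\delta>0$.

### B. Converse Proof

We adapt the telescoping argument of [2], [4]. The additional point is to split the auxiliary system so that (5) holds.

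Consider an assisted code with $m$ messages and error at most $\varepsilon$. Let $M$ be the uniform message and put $Z=M\tilde B$. Since $I(M;\tilde B)=0$, Fano's inequality and data processing give

$$(1-\varepsilon)\log m-1\le I(M;B^n\tilde B)=I(M;B^n|\tilde B)\le I(Z;B^n). \tag{19}$$

Apply the $n$ copies of $\mathcal N$ one at a time, in order. Just before use $i$, define

$$K_i=ZS_{i+1}^n,\qquad W_i=B^{i-1}.$$

Use $i$ does not change the marginal on $K_iW_i$. Hence

$$H(B^iS_{i+1}^n|Z)-H(B^{i-1}S_i^n|Z)=H(B_i|K_iW_i)-H(S_i|K_iW_i).$$

Sum over $i$ and use $H(S^n|Z)=\sum_iH(S_i|K_i)$ to obtain

$$H(B^n|Z)=\sum_i\big[H(B_i|K_iW_i)+I(W_i;S_i|K_i)\big].$$

By subadditivity of $H(B^n)$,

$$I(Z;B^n)\le\sum_i\big[I(K_iW_i;B_i)-I(W_i;S_i|K_i)\big]. \tag{20}$$

It remains to check that each term comes from an ensemble. Start with the state of $ZG^n$ after the action encoding. Discard $G^{i-1}$, apply $\mathcal T$ to $G_{i+1},\dots,G_n$, and call the result $\sigma_{K_iG_i}$. Neither the transmission encoder nor the first $i-1$ channel uses act on $K_iS_i$. Therefore the state of $K_iW_iS_iA_i$ just before use $i$ has marginal $\mathcal T(\sigma_{K_iG_i})$ on $K_iS_i$.

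This is (5) with constant $U,V$, so each term in (20) is at most $\mathsf R_{\rm out}$. By (19), $(1-\varepsilon)\log m\le1+n\mathsf R_{\rm out}$. ∎

## X. Summary and Discussion

### A. Summary

The single-letter rate of [1] can be raised without changing the coding model. Condition (A2) makes mixed actions available, and the system $W$ adds a quantum layer to binning. The resulting rate is the capacity in the cases of Theorems 4(a) and 5. Dropping the cost $e(\omega)$ and the admissibility condition gives the exact entanglement-assisted capacity of every channel in the model.

### B. Open Problems

We have no dimension bounds for $K$ and $W$. Every admissible ensemble gives a valid lower bound, but we give no algorithm for evaluating $\mathsf R_{\rm out}$. The same issue arises without actions [4].

Our proof needs the strict inequality in (A2), and we do not know whether equality always suffices. We have also not determined the memory capacity for the uninformed reader when $p>\frac12$ and $0<h<1$.

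All our converses concern vanishing error. Exponential strong converses were recently proved for ordinary quantum channels [21], and it would be useful to know whether they extend to quantum CSI.

## Appendix A. Proof of the Covering Lemma

Fix $\zeta>0$ and write $D=|W'|$. For given $(u^n,v^n)$, abbreviate $\rho=\rho_{WZ}^{u^n,v^n}$. Define three spectral projectors:

- $\Pi$ selects the eigenvalues of $\rho_Z^{u^n}$ that are at least $2^{-n(H(Z|U)+\zeta)}$;
- $P$ selects the eigenvalues of $\rho_Z^{u^n,v^n}$ that are at most $2^{-n(H(Z|UV)-\zeta)}$;
- $P'$ selects the eigenvalues of $\rho$ that are at most $2^{-n(H(WZ|UV)-\zeta)}$.

The projector $\Pi$ depends only on $u^n$ and has rank at most $2^{n(H(Z|U)+\zeta)}$. By the weak law of large numbers, each projector has expected weight tending to one in $\rho$. For $\Pi$, this uses the fact that $\rho_Z^{u^n,v^n}$ averages over $v^n$ to $\rho_Z^{u^n}$.

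Put $X=\Pi P(P'\rho P')P\Pi$. By the triangle inequality and (3),

$$\|\rho-X\|_1\le2\sqrt{\operatorname{Tr}(\mathbb 1-\Pi)\rho}+2\sqrt{\operatorname{Tr}(\mathbb 1-P)\rho}+\operatorname{Tr}(\mathbb 1-P')\rho.$$

Thus $X\approx\rho$. Since $P'\rho P'\le\rho$, we have $\operatorname{Tr}X\le1$ and $X_Z\le\Pi P\rho_Z^{u^n,v^n}P\Pi$. Bounding the largest eigenvalues of $X$ and $X_Z$ gives

$$\operatorname{Tr}X^2\le2^{-n(H(WZ|UV)-\zeta)},\qquad \operatorname{Tr}X_Z^2\le2^{-n(H(Z|UV)-\zeta)}. \tag{21}$$

Next we compute a second moment. Write $\Lambda_{aw}=z_{aw}/\sqrt D$ and $X_{ww'}=\langle w|X|w'\rangle$, an operator on $Z^n$. Then

$$\operatorname{Tr}(\Lambda X\Lambda^\dagger)^2=\frac1{D^2}\sum_{a,b,w,w',x,x'}z_{aw}\bar z_{bw'}z_{bx}\bar z_{ax'}\operatorname{Tr}[X_{ww'}X_{xx'}].$$

The expectation of the product of phases is one in each of the following cases, and zero otherwise:

- $a=b$, $w=w'$ and $x=x'$;
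- $w=x'$ and $x=w'$.

Subtracting the overlap of the two cases,

$$\mathbb E_\Lambda\operatorname{Tr}(\Lambda X\Lambda^\dagger)^2=\frac1D\operatorname{Tr}X_Z^2+\operatorname{Tr}X^2-\frac1D\sum_w\operatorname{Tr}X_{ww}^2\le\frac1D\operatorname{Tr}X_Z^2+\operatorname{Tr}X^2.$$

Now condition on $u^n$. Let $X_\ell$ be the operator associated with $v_\ell^n$, let $\bar X_Z=\mathbb E[X_Z|u^n]$, and put

$$\Delta=\frac1L\sum_\ell\Lambda_\ell X_\ell\Lambda_\ell^\dagger-\pi_{W'}\otimes\bar X_Z.$$

The summands are independent and have mean $\pi_{W'}\otimes\bar X_Z$. Hence

$$\mathbb E\operatorname{Tr}\Delta^2\le\frac1L\,\mathbb E\operatorname{Tr}X^2+\frac1{LD}\Big(\mathbb E\operatorname{Tr}X_Z^2-\operatorname{Tr}\bar X_Z^2\Big).$$

The term in parentheses vanishes if $V$ is constant. The rank of $\Delta$ is at most $D\operatorname{rank}\Pi$. By Cauchy–Schwarz and (21),

$$\mathbb E\|\Delta\|_1^2\le\frac DL\,2^{n(I(V;Z|U)-H(W|ZUV)+2\zeta)}+\frac1L\,2^{n(I(V;Z|U)+2\zeta)},$$

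where the last term may be omitted for constant $V$. For small enough $\zeta$, the hypotheses make this bound tend to zero, uniformly in $u^n$.

Finally, $X\approx\rho$ implies $\bar X_Z\approx\rho_Z^{u^n}$. By (9), it also lets us replace each $X_\ell$ by $\rho_{WZ}^{u^n,v_\ell^n}$ in the average. ∎

## Appendix B. Proof of Lemma 7

If $\tau=0$, then $s=1$ and any channel works. Otherwise, let $\hat\tau=\tau/\operatorname{Tr}\tau$. We have $\|\hat\tau-\tau\|_1=|1-\operatorname{Tr}\tau|\le s$, so $\|\phi_X-\hat\tau_X\|_1\le2s$. By the Fuchs–van de Graaf inequality, the root fidelity $f$ of these two marginals is at least $1-s$.

Purify $\hat\tau$ using a sufficiently large system $R$. Uhlmann's theorem [19] gives an isometry $Y\to ZR$ that maps $\phi$ to a pure state whose overlap with this purification has modulus $f$. The trace norm of their difference is $2\sqrt{1-f^2}\le2\sqrt{2s}$. Discard $R$ and apply the triangle inequality. ∎

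## Appendix C. Derivations for Section VI

### A. Proof of Theorem 4

*Upper bound.* We use King's additivity theorem [16]: for a unital qubit channel with minimum output entropy $h$, every state $\sigma$ on $j$ qubits satisfies $H(\mathcal M^{\otimes j}(\sigma))\ge jh$.

By data processing, it suffices to prove (7) for the informed reader. Take a feasible point of the $k$-letter optimization and dephase $F^k$. This preserves (4) and the output, and it cannot increase $I(V;S^k|U)$. By (4), $F^k$ is i.i.d. Bernoulli$(p)$ and is independent of $US'^k$. In particular $I(UV;F^k)=I(V;F^k|U)$, so

$$I(UV;F^kB'^k)-I(V;F^kS'^k|U)=I(UV;B'^k|F^k)-I(V;S'^k|UF^k).$$

Condition on a value of $F^k$ with $\nu$ frozen cells. Let $X$ be the $S'$ systems at the frozen positions, and $Y$ the $A$ systems at the others. Then $B'^k=XY$, and the conditional contribution is at most

$$I(UV;XY)-I(V;X|U)=I(U;X)+I(UV;Y|X)\le\nu(1-h)+2(k-\nu).$$

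Here we used $H(X)\le\nu$, King's bound $H(X|U)\ge\nu h$, and $I(UV;Y|X)\le2\log|Y|$. The contribution is also at most $I(UV;XY)\le k$, because $UV$ is classical. It is therefore at most $k\,g(\nu/k)$, which proves (7).

Since $g$ is concave, (7) and Theorem 1 give $C_{\text{n-c}}\le g(p)$. For $k=1$, (7) gives $\mathsf R_{\rm KP}\le1-ph$.

Suppose $h>0$ and $0<p<1$. The event $\nu=k$ has positive probability and $g(1)<1$, so $\mathbb E\,g(\nu/k)<1$. The event $\nu=0$ has positive probability and $g(0)<2$, so $\mathbb E\,g(\nu/k)<2-(1+h)p$. Together these give $\mathbb E\,g(\nu/k)<g(p)$.

*Achievability.* Let $\sigma_G^0$ be a pure state attaining the minimum output entropy, and let $\sigma_G^1$ be the orthogonal state. Put $\xi^u=\mathcal M(\sigma^u)$. Unitality gives $\xi^1=\mathbb 1-\xi^0$. Hence both states have entropy $h$, and their average is maximally mixed.

Let $U$ be a uniform bit, let $K,V$ be trivial, and let $W$ be a qubit. Let $\varphi^u$ purify $\xi^u$. For pure two-qubit states $\chi^u$ to be chosen, set

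$$\rho^u_{FWS'A}=p\,|1\rangle\langle1|_F\otimes\varphi^u_{WS'}\otimes\pi_A+(1-p)\,|0\rangle\langle0|_F\otimes\chi^u_{WA}\otimes\xi^u_{S'}.$$

This ensemble satisfies (5) and (A1).

For the informed reader, take $\chi^u$ maximally entangled. Then

$$c=1-p-ph,\qquad H(B)=1+h_2(p),\qquad H(BW|U)=h_2(p).$$

By (6), $J-e=1-[ph-(1-p)]_+=g(p)$.

For the uninformed reader, take $\chi^u=\varphi^u$. Given $U=u$, the state of $WB'$ is the pure state $\varphi^u$ for both values of $F$. Hence

$$c=(1-2p)h,\qquad H(B)=1,\qquad H(BW|U)=0.$$

Thus $J-e=1-[(2p-1)h]_+$, which equals $g(p)$ if $p\le\frac12$ or $h=1$. With Theorem 2, this proves (a).

To complete (b), take the last ensemble, measure $W$ in a Schmidt basis of $\varphi^u$, and call the outcome $V$. This is feasible for $\mathsf R_{\rm KP}$. The flag $F$ is independent of $UV$, and $B'$ is pure given $UV$. For either reader, $I(UV;B)=1$ and $I(V;S|U)=ph$. Hence $\mathsf R_{\rm KP}=1-ph$. ∎

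### B. Proof of Theorem 5

*Capacity.* Let $U$ be a uniform bit and let $V,K,W$ be trivial. Take $\sigma_G^u=\pi_{G_1}\otimes\pi_{G_2}$ for both values of $u$. Then

$$H(S|U)=\log d+h_2(\eta)+(1-\eta)\log D,\qquad H(S_0|U)=h_2(\eta)+\log D.$$

So (A2) holds when $\eta\log D>\log d$.

Let $\Phi^1=\Phi$, and let $\Phi^0$ be a maximally entangled state orthogonal to $\Phi$. Put $\rho_{SA}^u=\Phi^u_{S_1A}\otimes\sigma_{S_2}$, where $\sigma_{S_2}$ is the marginal induced by the action. This satisfies (5) and gives $B=U$. Thus $J=1$ and $e=0$.

Since $B$ is a classical bit, every ensemble has $J\le1$. Theorem 2 now gives $\mathsf R_{\rm in}=C_{\text{n-c}}=1$.

*The $k$-letter rate.* Take a feasible point of the $k$-letter optimization, and let $\rho^u=\sum_vp(v|u)\rho^{u,v}_{S^kA^k}$. By (4) and Lemma 7 with $s=0$, the state $\rho^u$ is obtained from the pure state $T^{\otimes k}\sigma^uT^{\dagger\otimes k}$ by a channel $S_0^k\to A^k$.

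After $S_2$ is discarded, the map from $G_2$ to $S_0$ is

$$X\mapsto\eta\,X\otimes|0\rangle\langle0|+(1-\eta)\sum_j\langle j|X|j\rangle\,|j,1\rangle\langle j,1|.$$

The second branch measures its input. The state of $S_1^kS_0^k$ is therefore a mixture in which a component of weight $(1-\eta)^k\ge1-k\eta$ is separable between $S_1^k$ and $S_0^k$. That component remains separable after Alice's channel.

A separable state has overlap at most $1/d$ with $\Phi$. Hence $\Pr(B_i=1)\le\frac1d+k\eta$ for every $i$. If this bound is at most $\frac12$, then

$$I(UV;B^k)-I(V;S^k|U)\le\sum_iH(B_i)\le k\,h_2\!\left(\tfrac1d+k\eta\right).$$

For the final assertion, choose $d$ and $\eta$ so that $\frac1d+k_0\eta\le\frac12$ and $h_2(\frac1d+k_0\eta)\le\varepsilon$. Then choose $D>d^{1/\eta}$. ∎

## References

[1] M. Korenberg and U. Pereg, "Quantum action-dependent channels," arXiv:2510.09834.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

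[3] T. Weissman, "Capacity of channels with action-dependent states," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] F. Dupuis, "Coding for quantum channels with side information at the transmitter," arXiv:0805.3352.

[5] F. Dupuis, "The decoupling approach to quantum information theory," Ph.D. thesis, arXiv:1004.1641.

[6] H. Boche, N. Cai, and J. Nötzel, "The classical-quantum channel with random state parameters known to the sender," arXiv:1506.06479.

[7] A. Anshu, M. Hayashi, and N. A. Warsi, "Secure communication over fully quantum Gel'fand-Pinsker wiretap channel," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[8] U. Pereg, C. Deppe, and H. Boche, "Quantum channel state masking," arXiv:2006.05925.

[9] P. W. Shor, "The classical capacity achievable by a quantum channel assisted by limited entanglement," *Quantum Inf. Comput.*, vol. 4, 2004.

[10] M.-H. Hsieh and M. M. Wilde, "Trading classical communication, quantum communication, and entanglement in quantum Shannon theory," arXiv:0901.3038.

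[11] K. Wang and M. Hayashi, "Permutation enhances classical communication assisted by entangled states," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[12] K. Wang, "Single-letter formulas for bipartite-state-assisted classical capacity with local operations and global permutations," arXiv:2612.34512.

[13] M. Horodecki, J. Oppenheim, and A. Winter, "Quantum state merging and negative information," *Commun. Math. Phys.*, vol. 269, 2007.

[14] S. Karumanchi, S. Mancini, A. Winter, and D. Yang, "Classical capacities of quantum channels with environment assistance," arXiv:1602.02036.

[15] A. S. Holevo, "The capacity of the quantum channel with general signal states," *IEEE Trans. Inf. Theory*, vol. 44, 1998; B. Schumacher and M. D. Westmoreland, "Sending classical information via noisy quantum channels," *Phys. Rev. A*, vol. 56, 1997.

[16] C. King, "Additivity for unital qubit channels," *J. Math. Phys.*, vol. 43, 2002.

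[17] M. B. Hastings, "Superadditivity of communication capacity using entangled inputs," *Nature Physics*, vol. 5, 2009.

[18] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Peredachi Inf.*, vol. 10, 1974.

[19] M. M. Wilde, *Quantum Information Theory*, 2nd ed., Cambridge University Press, 2017.

[20] P. Hayden, P. W. Shor, and A. Winter, "Random quantum codes from Gaussian ensembles and an uncertainty relation," *Open Syst. Inf. Dyn.*, vol. 15, 2008.

[21] H.-C. Cheng and M. Tomamichel, "No information transmission through quantum channels above capacity," arXiv:2609.08998; S. Beigi and M. Tomamichel, "Strong converses for quantum channel capacities from blowing-up lemmata," arXiv:2609.11771.

[22] M. Hayashi, *A Group Theoretic Approach to Quantum Information*, Springer, 2017.
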